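# Uniform-in-Bandwidth Limit Laws for Kernels of Bounded Fréchet Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that, in dimension $d\ge2$, the Hardy–Krause variation may be replaced by the weaker Fréchet variation in the uniform-in-kernel and uniform-in-bandwidth weak laws of the logarithm for kernel estimators of a continuous positive density, and of a regression with bounded responses. For right-continuous kernels with a common compact support, a bound on the Fréchet $p$-variation suffices for these laws when $p<2d/(2d-1)$, and does not suffice for the density law when $p\ge 2d/(2d-1)$. Below this threshold, we prove a functional limit law and find the exact order of the uniform entropy of the corresponding unit ball, which is $\varepsilon^{-2d/(d+1)}$ for $p=1$.

**Keywords** Functional limit laws · Kernel estimation · Fréchet variation · Metric entropy · Donsker classes

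**AMS Subject Classification** Primary 60F17; Secondary 62G07, 26B30, 41A46

## 1 Introduction and Motivation

We extend the limit laws of Deheuvels [6], which hold uniformly over bandwidths and over kernels of bounded Hardy–Krause variation, to much larger families of kernels. In several variables there are competing notions of bounded variation (see Clarkson and Adams [5]). That of Fréchet [12] uses the same rectangular increments as the Hardy–Krause variation, but allows them to cancel. A kernel of bounded Fréchet variation need not induce a signed measure, so the integration by parts on which [6] rests is unavailable. We ask whether the limit laws survive, and for which $p$ they hold under a bound on the Fréchet $p$-variation. The answer is Theorem 1.1. Its positive part comes from a functional limit law (Theorem 2.1), which in turn rests on an entropy estimate (Theorem 2.2).

Throughout, $d\ge2$, $1\le p<\infty$ and $1/p+1/q=1$. For a finite real array $\Gamma=(\Gamma_{\mathbf i})$, indexed by $\mathbf i=(i_1,\dots,i_d)$, set

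$$\|\Gamma\|_{[q]}:=\sup\Big\{\sum_{\mathbf i}\Gamma_{\mathbf i}\,a^{(1)}_{i_1}\cdots a^{(d)}_{i_d}:\ \|a^{(j)}\|_{\ell_q}\le1,\ j=1,\dots,d\Big\}.$$

A *grid* is a choice of points $t_{j,0}<\dots<t_{j,N_j}$ for each $j=1,\dots,d$. For $K:\mathbb R^d\to\mathbb R$, let $\Delta_{\mathbf i}K$ be the *increment* of $K$ over $\prod_j(t_{j,i_j-1},t_{j,i_j}]$, that is, the alternating sum of its values at the vertices. The *Fréchet $p$-variation* of $K$ is

$$\mathcal V_p(K):=\sup_{\text{grids}}\|(\Delta_{\mathbf i}K)\|_{[q]}.\tag{1.1}$$

Thus $\mathcal V_1$ is the Fréchet variation. The Vitali variation is $\sup\sum_{\mathbf i}|\Delta_{\mathbf i}K|$. It dominates $\mathcal V_1$ and is dominated by the Hardy–Krause variation.

We consider families $\mathcal K$ of kernels such that, for some constants $A\ge1$ and $B<\infty$, each $K\in\mathcal K$ has the following properties.

- (K.1) $K$ vanishes outside $[-A,A]^d$.
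- (K.2) $\mathcal V_p(K)\le B$.
- (K.3) $K$ is right-continuous: $K(\mathbf s)\to K(\mathbf t)$ when $\mathbf s\to\mathbf t$ with $\mathbf s\ge\mathbf t$ coordinatewise.
- (K.4) $\int K(\mathbf t)\,d\mathbf t=1$.

Let $(\mathbf X_i,Y_i)$, $i\ge1$, be iid copies of $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, where $\mathbf X$ has a density $f$. Put $f_\phi(\mathbf x):=f(\mathbf x)\,\mathbb E(\phi(Y)\mid\mathbf X=\mathbf x)$. We fix a compact rectangle $\mathbf I$ with nonempty interior and a bounded measurable function $\psi$, and assume throughout that

- (F) $f$, $f_\psi$ and $f_{\psi^2}$ are continuous on a neighbourhood of $\mathbf I$, and $f>0$ on $\mathbf I$.

Write $m_\psi:=f_\psi/f$ and $\sigma_\psi^2:=f_{\psi^2}/f-m_\psi^2$. For $0<h<1$, put $L_h:=\log(1/h)$ and

$$f_{\psi;n;h;K}(\mathbf x):=\frac1{nh}\sum_{i=1}^n\psi(Y_i)K\big(h^{-1/d}(\mathbf X_i-\mathbf x)\big).\tag{1.2}$$

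The density estimator $f_{n;h;K}$ is (1.2) with $\psi$ replaced by $1$. The regression estimator and its centering are

$$m_{\psi;n;h;K}:=\frac{f_{\psi;n;h;K}}{f_{n;h;K}},\qquad \widehat m_{\psi;h;K}:=\frac{\mathbb Ef_{\psi;n;h;K}}{\mathbb Ef_{n;h;K}},$$

a ratio being set to $0$ when its denominator is not positive. The bandwidth ranges over $\mathcal H_n=[a_n,b_n]$, where $0<a_n\le b_n<1$ and

$$na_n/\log n\to\infty,\qquad b_n\to0.\tag{1.3}$$

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. Convergence in probability refers to outer probability when needed. The critical index is

$$p_d:=\frac{2d}{2d-1}.$$

**Theorem 1.1** *(i) Let $1\le p<p_d$, and assume (F), (K.1)–(K.4) and (1.3). Then, for either choice of sign,*

$$\sup_{K\in\mathcal K}\sup_{h\in\mathcal H_n}\Big|\Big\{\frac{nh}{2L_h}\Big\}^{1/2}\sup_{\mathbf x\in\mathbf I}\pm\{f_{n;h;K}(\mathbf x)-\mathbb Ef_{n;h;K}(\mathbf x)\}-\|K\|_2\sup_{\mathbf I}\sqrt f\,\Big|=o_{\mathbb P}(1),\tag{1.4}$$

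$$\sup_{K\in\mathcal K}\sup_{h\in\mathcal H_n}\Big|\Big\{\frac{nh}{2L_h}\Big\}^{1/2}\sup_{\mathbf x\in\mathbf I}\pm\{m_{\psi;n;h;K}(\mathbf x)-\widehat m_{\psi;h;K}(\mathbf x)\}-\|K\|_2\sup_{\mathbf I}\frac{\sigma_\psi}{\sqrt f}\Big|=o_{\mathbb P}(1).\tag{1.5}$$

*(ii) Let $p\ge p_d$ and $B>2^d$, assume (F), and let $\mathcal K$ consist of all kernels fulfilling (K.1)–(K.4). There is a $c>0$ such that, for each $\mathbf x\in\mathbf I$ and either sign, whenever $h_n\to0$ and $nh_n\to\infty$,*

$$\mathbb P\Big(\sup_{K\in\mathcal K}\pm\sqrt{nh_n}\,\{f_{n;h_n;K}(\mathbf x)-\mathbb Ef_{n;h_n;K}(\mathbf x)\}\ge c\log(nh_n)\Big)\to1.\tag{1.6}$$

*In particular, if $a_n=b_n=n^{-\beta}$ with $0<\beta<1$, the left-hand side of (1.4) tends to infinity in probability.*

**Remark 1.1**

1°) Theorem 12.1.1 of [6] gives (1.4)–(1.5) under a bound on the Hardy–Krause variation, extending the univariate results of Deheuvels and Ouadah [8]. For $d\ge2$ it is contained in the case $p=1$ above. The extension is strict, even for a single kernel, since bounded Fréchet variation does not imply bounded Vitali variation [5].

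2°) On arrays, $\sum|\Gamma_{\mathbf i}|$ and $\|\Gamma\|_{[\infty]}$ are the projective and injective norms on $\ell_1\otimes\dots\otimes\ell_1$, that is, the largest and smallest reasonable cross norms. The theorem of [6] concerns the first. Ours concerns the second, and so covers all the norms in between.

3°) Almost sure functional laws for local empirical processes are due to Deheuvels and Mason [7] and Mason [16], and, uniformly in the bandwidth, to Varron [21]. See also Einmahl and Mason [11] and Varron and Van Keilegom [22]. The function classes in these works have polynomial covering numbers. The Hardy–Krause ball is reached from one such class, the indicators of orthants, by taking convex combinations. The classes considered here have exponential covering numbers, and lie in no multiple of that ball (see Remark 2.1).

4°) For the Fréchet variation in $d$ variables we refer to Blei [1]. Fréchet $p$-variations were studied by Towghi [19].

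Section 2 states the functional law and the entropy estimate, collects properties of kernels, and proves Theorem 1.1. Section 3 proves the entropy estimate. There we expand a kernel dyadically along the ranks of an arbitrary point set, and control each level by Littlewood's mixed norm inequality. Section 4 derives the functional law, following the scheme of [7, 16, 21]. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Functional Limit Laws

### 2.1 Main Results

Let $\mathcal B_p$ be the set of functions which fulfil (K.1), (K.3) and $\mathcal V_p(K)\le1$. Let $c_1,c_2$ be continuous on $\mathbf I$, and set

$$w(\mathbf x,y):=c_1(\mathbf x)\psi(y)+c_2(\mathbf x),\qquad v:=c_1^2f_{\psi^2}+2c_1c_2f_\psi+c_2^2f,\qquad\sigma^2:=\sup_{\mathbf I}v.$$

Consider the local empirical process

$$Z_n(h;\mathbf x;K):=\frac1{\sqrt{2nhL_h}}\sum_{i=1}^n\Big\{w(\mathbf x,Y_i)K\big(h^{-1/d}(\mathbf X_i-\mathbf x)\big)-\mathbb E\,w(\mathbf x,Y)K\big(h^{-1/d}(\mathbf X-\mathbf x)\big)\Big\}.$$

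Denote by $\Delta_p$ the Hausdorff distance in $\ell^\infty(\mathcal B_p)$, and introduce the following subsets of that space:

$$\mathcal F_{n;h}:=\{Z_n(h;\mathbf x;\cdot):\mathbf x\in\mathbf I\},\qquad\mathbb S_\sigma:=\{\langle g,\cdot\rangle:\|g\|_2\le\sigma\}.$$

**Theorem 2.1** *Let $1\le p<p_d$. Under (F) and (1.3),*

$$\sup_{h\in\mathcal H_n}\Delta_p(\mathcal F_{n;h},\mathbb S_\sigma)=o_{\mathbb P}(1).$$

Let $\mathcal N(\varepsilon,\mathcal B_p,Q)$ be the least number of $L^2(Q)$-balls of radius $\varepsilon$ which cover $\mathcal B_p$. Let $Q_0$ be the uniform law on $[0,1]^d$.

**Theorem 2.2** *Let $1\le p<p_d$, and set*

$$\alpha:=\frac{2d}{d+1-2d/q}<2.$$

*There are constants $c,C,\varepsilon_0>0$, depending only on $d$ and $p$, such that, for $0<\varepsilon\le\varepsilon_0$,*

$$c\,\varepsilon^{-\alpha}\le\log\mathcal N(\varepsilon,\mathcal B_p,Q_0)\le\sup_Q\log\mathcal N(\varepsilon,\mathcal B_p,Q)\le C\varepsilon^{-\alpha},\tag{2.1}$$

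*where $Q$ ranges over all probability measures on $\mathbb R^d$. The lower bound also holds for $p=p_d$, with $\alpha=2$.*

**Corollary 2.1** *If $p<p_d$, then $\mathcal B_p$ is a uniform Donsker class. If $p\ge p_d$, it is not $Q_0$-Donsker.*

**Remark 2.1**

1°) Take $w=f^{-1/2}$, so that $\sigma=1$. Restricted to the functions $2^{-d}\mathbb 1_{[\mathbf 0,\mathbf u)}\in\mathcal B_p$, $\mathbf u\in[0,1]^d$, Theorem 2.1 gives the sup-norm law for rectangular increments, as in Theorem 12.2.1 of [6].

2°) The entropy of the Hardy–Krause ball is $\varepsilon^{-1}$ up to logarithmic factors (Blei, Gao and Li [2]). For the Fréchet ball $\mathcal B_1$, the exponent is $2d/(d+1)>1$ and there is no logarithmic factor. This is the exponent in the inequalities of Littlewood [15] and Bohnenblust and Hille [3]. For general $p$, $\alpha$ is the Hardy–Littlewood exponent of Praciano-Pereira [18].

3°) For $d=1$, (1.1) is the usual $p$-variation and $p_d=2$. Corollary 2.1 is therefore a multivariate counterpart of the theorem of Dudley [10], by which $p$-variation balls on the line are uniform Donsker classes for $p<2$.

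### 2.2 Properties of Kernels

The following properties are read off from (1.1).

- (P.1) $\mathcal V_p$ is a seminorm, it is nonincreasing in $p$, and $\mathcal V_p(\mathbb 1_{[\mathbf 0,\mathbf u)})\le2^d$.
- (P.2) Take a finite family of disjoint intervals $(s,t]$ on each axis. The array of increments of $K$ over their products has $\|\cdot\|_{[q]}$-norm at most $\mathcal V_p(K)$.
- (P.3) Composition with a nondecreasing map in each coordinate does not increase $\mathcal V_p$. In particular, $\mathcal V_p$ is invariant under translations and dilations.
- (P.4) If $K$ has compact support, then $\sup|K|\le\mathcal V_p(K)$.

For (P.2), complete the intervals to a grid and give coefficient $0$ to the added ones. For (P.4), use one cell whose lower endpoints lie below the support.

Split $[-A,A)^d$ into $2^{kd}$ equal half-open cubes, and replace $K\in\mathcal B_p$ on each cube by its value at the upper vertex. By (P.3), the resulting step function belongs to $\mathcal B_p$. By (K.3), it converges pointwise to $K$ as $k\to\infty$. For each $k$, these step functions lie in a finite-dimensional space. Hence $\mathcal B_p$ is a pointwise measurable class of Borel functions.

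Our lower bounds use tent functions. For $k\ge0$ and $0\le i<2^k$, set

$$\Lambda_{k,i}(t):=\big(1-|2(2^kt-i)-1|\big)_+,\qquad\Lambda_{k,\mathbf i}(\mathbf t):=\prod_{j=1}^d\Lambda_{k,i_j}(t_j).$$

An array $\Gamma$ is of *level $k$* if it is indexed by $\{0,\dots,2^k-1\}^d$. We then put $K_\Gamma:=\sum_{\mathbf i}\Gamma_{\mathbf i}\Lambda_{k,\mathbf i}$, a continuous function supported in $[0,1]^d$.

**Lemma 2.1** *(a) If $1\le p\le p_d$ and $\Gamma$ is of level $k$, then*

$$\mathcal V_p(K_\Gamma)\le2^d\,2^{kd(1/2-1/q)}\|\Gamma\|_{[2]}.$$

*(b) For any finite sequence of arrays $\Gamma^k$ of distinct levels $k$,*

$$\mathcal V_{p_d}\Big(\sum_kK_{\Gamma^k}\Big)\le C\max_k2^{k(d-1)/2}\|\Gamma^k\|_{[2]},$$

*where $C$ depends only on $d$.*

*Proof* Take disjoint intervals $J_l$ on one axis, and coefficients with $\|a\|_{\ell_q}\le1$. Let $\lambda_l$ be the length of $J_l\cap[0,1]$, and let $\Lambda_{k,i}(J_l)$ be the increment of $\Lambda_{k,i}$ over $J_l$. Each tent has total variation $2$ and slope at most $2^{k+1}$ in absolute value, and at most one tent of level $k$ is nonzero at any point. Hence

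$$\sum_l|\Lambda_{k,i}(J_l)|\le2,\qquad\sum_i|\Lambda_{k,i}(J_l)|\le2\min(1,2^k\lambda_l).$$

Set $b_{k,i}:=\sum_la_l\Lambda_{k,i}(J_l)$ and $\beta_k^2:=2^{-k(1-2/q)}\sum_ib_{k,i}^2$. The Cauchy–Schwarz inequality gives

$$\beta_k^2\le4\sum_la_l^2\,2^{-k(1-2/q)}\min(1,2^k\lambda_l).\tag{2.2}$$

By Hölder's inequality, $\sum_la_l^2\lambda_l^{1-2/q}\le1$. Since $\min(1,t)\le t^{1-2/q}$, it follows that $\beta_k\le2$. When $q=2d$, summing two geometric series gives

$$\sum_{k\ge0}2^{-k(1-2/q)}\min(1,2^k\lambda)\le C\lambda^{1-2/q}\qquad(0\le\lambda\le1),$$

so that (2.2) also yields $\sum_k\beta_k^2\le C$.

Now do this on each of the $d$ axes. The multilinear sum in (1.1), for $K_\Gamma$, is

$$\sum_{\mathbf i}\Gamma_{\mathbf i}\prod_jb^{(j)}_{k,i_j}\le2^{kd(1/2-1/q)}\|\Gamma\|_{[2]}\prod_j\beta_k^{(j)}.$$

This proves (a). For (b), note that $d(1/2-1/q)=(d-1)/2$ when $q=2d$, and that

$$\sum_k\prod_j\beta^{(j)}_k\le2^{d-2}\sum_k\beta_k^{(1)}\beta_k^{(2)}\le C.\qquad\square$$

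We also need the usual net argument. Let $N=2^k$, and take a $1/(2d)$-net of the unit sphere of $\mathbb R^N$ with at most $(1+4d)^N$ points. The $d$-fold tensor products of its elements form a set $\mathcal U_k$ of arrays of Euclidean norm $1$. By multilinearity, for $\Gamma$ of level $k$,

$$\|\Gamma\|_{[2]}\le2\max_{u\in\mathcal U_k}\sum_{\mathbf i}\Gamma_{\mathbf i}u_{\mathbf i},\qquad\#\mathcal U_k\le e^{CN}.\tag{2.3}$$

### 2.3 Proof of Theorem 1.1

*Proof of (i), given Theorem 2.1.* We have $\mathcal K\subseteq B\mathcal B_p$, and the supremum of $\pm\langle g,K\rangle$ over $\|g\|_2\le\sigma$ is $\sigma\|K\|_2$. Therefore

$$\sup_{K\in\mathcal K}\Big|\sup_{\mathbf x\in\mathbf I}\pm Z_n(h;\mathbf x;K)-\sigma\|K\|_2\Big|\le B\,\Delta_p(\mathcal F_{n;h},\mathbb S_\sigma).\tag{2.4}$$

The choice $w=1$ gives (1.4).

The estimates which follow are uniform in $K\in\mathcal K$, $h\in\mathcal H_n$ and $\mathbf x\in\mathbf I$. By (2.4) with $w=1$ and $w=\psi$, both $f_{n;h;K}-\mathbb Ef_{n;h;K}$ and $f_{\psi;n;h;K}-\mathbb Ef_{\psi;n;h;K}$ are $O_{\mathbb P}(\{L_h/(nh)\}^{1/2})=o_{\mathbb P}(1)$. By (F), (K.1), (K.4) and (P.4), we have $\mathbb Ef_{n;h;K}\to f$ and $\widehat m_{\psi;h;K}\to m_\psi$. So, with probability tending to $1$,

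$$m_{\psi;n;h;K}-\widehat m_{\psi;h;K}=\frac{(f_{\psi;n;h;K}-\mathbb Ef_{\psi;n;h;K})-\widehat m_{\psi;h;K}\,(f_{n;h;K}-\mathbb Ef_{n;h;K})}{f_{n;h;K}}.$$

After multiplication by $\{nh/(2L_h)\}^{1/2}$, this equals $Z_n(h;\mathbf x;K)+o_{\mathbb P}(1)$, with $w(\mathbf x,y)=(\psi(y)-m_\psi(\mathbf x))/f(\mathbf x)$. For this weight $v=\sigma_\psi^2/f$, and (1.5) follows from (2.4). $\square$

*Proof of (ii).* Write $h=h_n$, $\mathbf U_i:=h^{-1/d}(\mathbf X_i-\mathbf x)$ and

$$\nu_n(K):=(nh)^{-1/2}\sum_{i=1}^n\{K(\mathbf U_i)-\mathbb EK(\mathbf U_i)\}.$$

For large $n$, the density of $\mathbf U_1$ lies between $ch$ and $Ch$ on $[0,1]^d$. Let $R$ be the largest integer with $2^{(d+1)R}\le nh$. For $R/2<k\le R$, put $N=2^k$ and define a random array of level $k$ by $\Gamma^k_{\mathbf i}:=\nu_n(\Lambda_{k,\mathbf i})$.

For any array $u$ of level $k$ and Euclidean norm $1$,

$$\sum_{\mathbf i}\Gamma^k_{\mathbf i}u_{\mathbf i}=\nu_n(K_u),\qquad|K_u|\le1,\qquad\mathbb EK_u(\mathbf U_1)^2\le ChN^{-d}.\tag{2.5}$$

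Since $nh\ge N^{d+1}$, Bernstein's inequality gives $\mathbb P(\nu_n(K_u)>tN^{(1-d)/2})\le e^{-ctN}$ for $t\ge1$. Choosing $t$ large and using (2.3), we obtain

$$\mathbb P\big(\|\Gamma^k\|_{[2]}>CN^{(1-d)/2}\big)\le e^{-N}.\tag{2.6}$$

Next, $\Gamma^k=(nh)^{-1/2}\sum_{i\le n}W_i$, where the $W_i$ are iid centered vectors of Euclidean norm at most $2$. Their covariance matrix $\Sigma$ has trace between $ch$ and $Ch$, and by (2.5) its operator norm is at most $ChN^{-d}$. Hence $\sum_{\mathbf i}(\Gamma^k_{\mathbf i})^2$ has mean at least $c$, and variance at most

$$(nh)^{-2}\{n\,\mathbb E|W_1|^4+2n^2\operatorname{tr}\Sigma^2\}\le C\{(nh)^{-1}+N^{-d}\}\le CN^{-d}.\tag{2.7}$$

Set $G_n:=\sum_{R/2<k\le R}K_{\Gamma^k}$. The bounds in (2.6) and (2.7), summed over these $k$, tend to $0$. By Lemma 2.1(b) and Chebyshev's inequality, with probability tending to $1$,

$$\mathcal V_p(G_n)\le\mathcal V_{p_d}(G_n)\le C,\qquad\nu_n(G_n)=\sum_k\sum_{\mathbf i}(\Gamma^k_{\mathbf i})^2\ge c\log(nh).$$

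Let $K_0:=\mathbb 1_{[0,1)^d}$ and $K_n:=K_0\pm\eta\,(G_n-K_0\int G_n)$. On the above event, (P.1) and (P.4) show that $K_n\in\mathcal K$, for a small enough constant $\eta>0$. Since $\nu_n(K_0)=O_{\mathbb P}(1)$, we get (1.6).

For $h_n=n^{-\beta}$ we have $\log(nh_n)/L_{h_n}^{1/2}\to\infty$, while $\|K\|_2$ is bounded on $\mathcal K$. This gives the last assertion. $\square$

## 3 Proof of Theorem 2.2

### 3.1 A Dyadic Expansion

We use two classical results. The first is Littlewood's mixed norm inequality [15, 3, 1]. It follows from Khintchine's inequality, applied in $d-1$ of the indices.

**Fact 3.1** *There is a $C$, depending only on $d$, such that, for every array $\Gamma$ and every $j$,*

$$\sum_i\Big\{\sum_{\mathbf i:\,i_j=i}\Gamma_{\mathbf i}^2\Big\}^{1/2}\le C\|\Gamma\|_{[\infty]}.$$

For a bounded subset $T$ of a Euclidean space, let $\omega(T):=\mathbb E\sup_{t\in T}\langle\mathbf G,t\rangle$, where $\mathbf G$ is a standard Gaussian vector of that space. By Jensen's inequality, orthogonal projections do not increase $\omega$. The second result gathers Sudakov's inequality and a consequence of Gaussian concentration [14, Chaps. 1 and 3].

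**Fact 3.2** *(a) The set $T$ can be covered by at most $\exp(C\omega(T)^2/\varepsilon^2)$ balls of radius $\varepsilon$, with $C$ absolute.*

*(b) If $\xi_1,\dots,\xi_l$ are $\sqrt\mu$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i\xi_i\le\max_i\mathbb E\xi_i+\sqrt{2\mu\log l}$.*

Let $p<p_d$, so that $\theta:=1/2-d/q>0$. Fix points $\mathbf x_1,\dots,\mathbf x_{2^M}$ of $\mathbb R^d$, repetitions being allowed. Let $Q$ be the uniform law on the index set $\{1,\dots,2^M\}$, and put

$$T:=\{(K(\mathbf x_s))_s:K\in\mathcal B_p\}\subset L^2(Q).$$

In Sects. 3.1 and 3.2, constants depend only on $d$ and $p$.

**Proposition 3.1** *We have $\omega(T)\le C$. For each integer $r\ge0$, there is a subspace $E_r$ of $L^2(Q)$, of dimension at most $C2^{dr}$, such that the orthogonal projection $T'$ of $T$ on $E_r^\perp$ fulfils $\omega(T')\le C2^{-\theta r}$.*

*Proof* *Step 1: the expansion.* For each $j$, rank the points from $0$ to $2^M-1$ by their $j$-th coordinate, breaking ties arbitrarily. Let $\rho_j(s)$ be the rank of $\mathbf x_s$, and let $\tau_j(\rho)$ be the $j$-th coordinate of the point of rank $\rho$. Choose $\tau_j(-1)<\min(\tau_j(0),-A)$. Set $J_{j,0,0}:=(\tau_j(-1),\tau_j(0)]$ and, for $1\le k\le M$ and $0\le i<2^k$,

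$$J_{j,k,i}:=\big(\tau_j(2^{M-k+1}\lfloor i/2\rfloor),\ \tau_j(2^{M-k}i)\big].$$

For fixed $j$ and $k$, these intervals are disjoint, some of them being empty. For a fixed rank $\rho$, the intervals $J_{j,k,\lfloor2^{k-M}\rho\rfloor}$, $0\le k\le M$, partition $(\tau_j(-1),\tau_j(\rho)]$.

For $\mathbf k\in\{0,\dots,M\}^d$ and $0\le i_j<2^{k_j}$, define the *cell*

$$D_{\mathbf k,\mathbf i}:=\{s:\lfloor2^{k_j-M}\rho_j(s)\rfloor=i_j\text{ for all }j\}.$$

Let $\Gamma^{\mathbf k}_{\mathbf i}(K)$ be the increment of $K$ over $\prod_jJ_{j,k_j,i_j}$. By (K.1) and the additivity of increments,

$$K(\mathbf x_s)=\sum_{\mathbf k}\sum_{\mathbf i}\Gamma^{\mathbf k}_{\mathbf i}(K)\,\mathbb 1_{D_{\mathbf k,\mathbf i}}(s).\tag{3.1}$$

Write $k:=\max_jk_j$. By (P.2), $\|\Gamma^{\mathbf k}(K)\|_{[q]}\le1$. A vector of length at most $2^k$ with entries in $[-1,1]$ has $\ell_q$-norm at most $2^{k/q}$, so that

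$$\|\Gamma^{\mathbf k}(K)\|_{[\infty]}\le2^{dk/q}.\tag{3.2}$$

*Step 2: one level.* Fix $\mathbf k$, and choose $j$ with $k_j=k$. For each $i$, the cells with $i_j=i$ have total mass $2^{-k}$, because the ranks are uniformly distributed under $Q$. Let $\mathcal D$ be a set of indices $\mathbf i$ whose cells have mass at most $\mu$. The cells being disjoint, we may write $\langle\mathbf G,\mathbb 1_{D_{\mathbf k,\mathbf i}}\rangle=Q(D_{\mathbf k,\mathbf i})^{1/2}g_{\mathbf i}$, with independent standard normal $g_{\mathbf i}$. The variables

$$\xi_i:=\Big\{\sum_{\mathbf i\in\mathcal D:\,i_j=i}Q(D_{\mathbf k,\mathbf i})\,g_{\mathbf i}^2\Big\}^{1/2},\qquad0\le i<2^k,$$

are $\sqrt\mu$-Lipschitz in $(g_{\mathbf i})$, and their means are at most $2^{-k/2}$. By the Cauchy–Schwarz inequality, Fact 3.1, (3.2) and Fact 3.2(b),

$$\mathbb E\sup_{K\in\mathcal B_p}\sum_{\mathbf i\in\mathcal D}\Gamma^{\mathbf k}_{\mathbf i}(K)\langle\mathbf G,\mathbb 1_{D_{\mathbf k,\mathbf i}}\rangle\le C2^{dk/q}\,\mathbb E\max_i\xi_i\le C2^{dk/q}\big(2^{-k/2}+\sqrt{k\mu}\big).\tag{3.3}$$

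We may always take $\mu=2^{-k}$, and (3.3) is then at most $C\sqrt{k+1}\,2^{-\theta k}$. At most $(k+1)^d$ vectors $\mathbf k$ have maximum $k$, so summation gives $\omega(T)\le C$.

Call a cell *light* if its mass is at most $2^{-k}/(k+1)$, and *heavy* otherwise. For a set of light cells, (3.3) is at most $C2^{-\theta k}$. For each $\mathbf k$ there are at most $(k+1)2^k$ heavy cells.

*Step 3: the subspace.* Put $\ell:=\sum_j(k-k_j)$. Level $\mathbf k$ has $2^{dk-\ell}$ cells, and at most $(\ell+1)^d$ vectors $\mathbf k$ share given values of $k$ and $\ell$. Let $E_r$ be spanned by the indicators of

- all cells with $k\le r+\ell/(2d)$;
- all heavy cells with $k\le3r/2$.

Since $d\ge2$,

$$\dim E_r\le C\sum_{\ell\ge0}(\ell+1)^d\,2^{dr-\ell/2}+\sum_{k\le3r/2}(k+1)^{d+1}2^k\le C2^{dr}.$$

Each remaining cell in (3.1) is either light with $k>r+\ell/(2d)$, or heavy with $k>3r/2$. The projection on $E_r^\perp$ annihilates the terms in $E_r$, and does not increase the contribution of the others to $\omega$. By Step 2,

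$$\omega(T')\le C\sum_{\ell\ge0}(\ell+1)^d\sum_{k>r+\ell/(2d)}2^{-\theta k}+C\sum_{k>3r/2}(k+1)^{d+1}2^{-\theta k}\le C2^{-\theta r}.\qquad\square$$

### 3.2 The Upper Bound

We combine Sudakov's inequality with volume estimates, in a standard way (cf. Pisier [17]). Set $\gamma:=\theta+d/2=d/\alpha$, $F_{-1}:=\{0\}$ and $F_r:=E_0+\dots+E_r$. Fix $R\ge0$. For $0\le r\le R$, let $T_r$ be the projection of $T$ on $F_r\cap F_{r-1}^\perp$, a space of dimension at most $C2^{dr}$.

Proposition 3.1 gives $\omega(T_r)\le C2^{-\theta r}$. By Fact 3.2(a), $T_r$ is covered by $\exp(C2^{dr})$ balls of radius $2^{-\gamma r}$. By comparison of volumes, each of these is covered by $\exp(C2^{dr}(R-r+1))$ balls of radius $2^{-\gamma R-(R-r)}$. Likewise, Fact 3.2(a) covers the projection of $T$ on $F_R^\perp$ by $\exp(C2^{dR})$ balls of radius $2^{-\gamma R}$.

Adding the components, we cover $T$ by balls of radius $3\cdot2^{-\gamma R}$, the logarithm of their number being at most

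$$C2^{dR}+C\sum_{r=0}^R2^{dr}(R-r+1)\le C2^{dR}.$$

Thus $T$ is covered by $\exp(C\varepsilon^{-\alpha})$ balls of radius $\varepsilon$, for $0<\varepsilon\le1$.

Now let $Q$ be any probability measure on $\mathbb R^d$. Suppose that $K_1,\dots,K_l\in\mathcal B_p$ have mutual $L^2(Q)$-distances greater than $2\varepsilon$. By the law of large numbers, the same holds for the empirical measure of some $2^M$ points. Hence $\log l\le C\varepsilon^{-\alpha}$, which proves the upper bound in (2.1). $\square$

### 3.3 The Lower Bound

Let $1\le p\le p_d$, $N=2^k$ and $\gamma=d/\alpha=1/2+d(1/2-1/q)$. By (2.3) and Hoeffding's inequality, at least half of the arrays of level $k$ with entries $\pm1$ fulfil $\|\Gamma\|_{[2]}\le C\sqrt N$. For each of them, Lemma 2.1(a) shows that $cN^{-\gamma}K_\Gamma\in\mathcal B_p$.

A Hamming ball of radius $N^d/4$ contains a proportion at most $e^{-N^d/8}$ of all sign arrays. We can therefore select $\frac12e^{N^d/8}$ or more of the above arrays, any two of which differ in at least $N^d/4$ entries. The corresponding elements of $\mathcal B_p$ have mutual $L^2(Q_0)$-distances at least $cN^{-\gamma}$. This proves the lower bound in (2.1). $\square$

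*Proof of Corollary 2.1* For $p<p_d$, the class $\mathcal B_p$ is uniformly bounded and pointwise measurable. Its uniform entropy integral is finite, since $\alpha<2$. Such a class is uniform Donsker [20, Theorem 2.8.3].

A bounded $Q_0$-Donsker class fulfils $\varepsilon^2\log\mathcal N(\varepsilon,\cdot,Q_0)\to0$, by Sudakov's theorem for continuous Gaussian processes [14, Corollary 3.19]. By Theorem 2.2, this fails for $\mathcal B_{p_d}$, and $\mathcal B_{p_d}\subseteq\mathcal B_p$ when $p\ge p_d$. $\square$

## 4 Proof of Theorem 2.1

### 4.1 A Bound for the Oscillations

The next fact combines Theorem 2.14.1 of [20] with Talagrand's inequality, in the form given by Bousquet [4].

**Fact 4.1** *Let $\xi_1,\dots,\xi_n$ be iid. Let $\mathcal F$ be a pointwise measurable class with envelope $F\le M$, such that $\mathbb Eg(\xi_1)^2\le s^2$ for all $g\in\mathcal F$. Set $W:=\sup_{g\in\mathcal F}|\sum_i\{g(\xi_i)-\mathbb Eg(\xi_i)\}|$. Then, with $C$ absolute and $t>0$,*

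$$\mathbb EW\le C\sqrt{n\,\mathbb EF(\xi_1)^2}\ \sup_Q\int_0^1\sqrt{1+\log\mathcal N(\varepsilon\|F\|_{L^2(Q)},\mathcal F,Q)}\,d\varepsilon,$$

$$\mathbb P\big(W>2\mathbb EW+C(s\sqrt{nt}+Mt)\big)\le e^{-t}.$$

By (1.3), $L_h\to\infty$ and $L_h/(nh)\to0$, uniformly over $h\in\mathcal H_n$. For $0<\eta<1$, call $(h,\mathbf x)$ a *node* if

$$h=b_n(1+\eta)^{-r}\in\mathcal H_n\ \text{ for some integer }r\ge0,\qquad\mathbf x\in\mathbf I\cap\eta h^{1/d}\mathbb Z^d.$$

For fixed $\eta$, there are $O(1/h)$ nodes with bandwidth $h$. For every $c>0$, the sum of $h^c$ over the bandwidths of the nodes tends to $0$. Consequently,

$$\sum_{\text{nodes }(h,\mathbf x)}h^{1+c}\to0.\tag{4.1}$$

For $\phi\in\{1,\psi\}$, let $S_n^\phi$ denote $Z_n$ with $w$ replaced by $\phi$, so that $Z_n=c_1(\mathbf x)S_n^\psi+c_2(\mathbf x)S_n^1$. Let $\mathcal G(\delta)$ be the set of right-continuous $G$ which vanish outside $[-2A,2A]^d$ and fulfil $\mathcal V_p(G)\le2$ and $\|G\|_2<\delta$. Below, "whp" means with probability tending to $1$. In bounds of the form $C\delta$, the constant depends neither on $\delta$ nor on $\eta$.

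**Lemma 4.1** *For fixed $\delta>0$ and $0<\eta<1$, whp, we have $|S_n^\phi(h;\mathbf x;G)|\le C\delta$ for all nodes $(h,\mathbf x)$, all $G\in\mathcal G(\delta)$ and $\phi\in\{1,\psi\}$.*

*Proof* Apply Fact 4.1 to the functions $(\mathbf z,y)\mapsto\phi(y)G(h^{-1/d}(\mathbf z-\mathbf x))$, $G\in\mathcal G(\delta)$. This class is pointwise measurable, by Sect. 2.2 and dominated convergence. As envelope, take $2\sup|\phi|$ times the indicator of $\mathbf z\in\mathbf x+h^{1/d}[-2A,2A]^d$.

Conditioning $Q$ on this cube, we see from Theorem 2.2, with $2A$ in place of $A$, that the entropy integral is bounded by a constant. Hence $\mathbb EW\le C\sqrt{nh}$, and we may take $s^2=Ch\delta^2$. With $t=2L_h$, outside an event of probability $h^2$,

$$\frac W{\sqrt{2nhL_h}}\le C\Big(L_h^{-1/2}+\delta+\Big\{\frac{L_h}{nh}\Big\}^{1/2}\Big).$$

The lemma follows from (4.1). $\square$

Since $\mathcal B_p\subseteq\mathcal G((2A)^{d/2}+1)$, Lemma 4.1 also shows that, whp, the $S_n^\phi$ are bounded by a constant on $\mathcal B_p$, at all nodes.

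Say that $(h,\mathbf x)\in\mathcal H_n\times\mathbf I$ is *adjacent* to a node $(h',\mathbf x')$ if $h\le h'\le(1+\eta)h$ and $|\mathbf x-\mathbf x'|_\infty\le\eta h'^{1/d}$. For large $n$, every $(h,\mathbf x)$ is adjacent to some node, and $h'$ may be chosen as a function of $h$ alone.

**Lemma 4.2** *For each $0<\delta<1$ there is an $\eta>0$ such that, whp, for all adjacent pairs,*

$$\sup_{K\in\mathcal B_p}|Z_n(h;\mathbf x;K)-Z_n(h';\mathbf x';K)|\le C\delta.$$

*Proof* Set $\widetilde K(\mathbf u):=K\big((h'/h)^{1/d}\{\mathbf u+h'^{-1/d}(\mathbf x'-\mathbf x)\}\big)$. Then

$$S_n^\phi(h;\mathbf x;K)=\kappa\,S_n^\phi(h';\mathbf x';\widetilde K),\qquad\kappa:=\Big\{\frac{h'L_{h'}}{hL_h}\Big\}^{1/2},$$

and $\kappa\in[1,1+\eta]$ for large $n$.

By Theorem 2.2, $\mathcal B_p$ is totally bounded in $L^2(\mathbb R^d)$. Translations and dilations are strongly continuous on that space. So we can choose $\eta\le\delta$ such that $\|\widetilde K-K\|_2<\delta$ for all $K\in\mathcal B_p$ and all adjacent pairs. By (P.3), $\widetilde K-K\in\mathcal G(\delta)$. We conclude by Lemma 4.1, the boundedness of $S_n^\phi$ at the nodes, and the uniform continuity of $c_1$ and $c_2$. $\square$

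### 4.2 Outer Bounds

Fix $0<\delta<1$, and take $\eta$ from Lemma 4.2. Choose a finite set $\mathcal B'\subset\mathcal B_p$ such that each $K\in\mathcal B_p$ has a $K'\in\mathcal B'$ with $\|K-K'\|_2<\delta$. Let $E$ be the span of $\mathcal B'$. Right-continuous functions which agree almost everywhere are equal, so $E$ is a Euclidean space under $\|\cdot\|_2$. At each node, define $\zeta=\zeta_n(h;\mathbf x)\in E$ by

$$\langle\zeta,g\rangle=Z_n(h;\mathbf x;g)\qquad\text{for all }g\in E.$$

By (F), for fixed $g\in E$, uniformly over the nodes,

$$\mathbb E\big\{w(\mathbf x,Y)\,g(h^{-1/d}(\mathbf X-\mathbf x))\big\}^2=h\,\{v(\mathbf x)\|g\|_2^2+o(1)\}.\tag{4.2}$$

If $\|g\|_2=1$, Bernstein's inequality then gives $\mathbb P(\langle\zeta,g\rangle>\sigma+\delta)\le h^{1+c}$, for some $c>0$ and all large $n$. Apply this to a sufficiently fine finite net of the unit sphere of $E$, and use (4.1). We find that, whp, $\|\zeta\|_2\le\sigma+2\delta$ at all nodes.

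For $K\in\mathcal B_p$, we have

$$Z_n(h;\mathbf x;K)-\langle\zeta,K\rangle=Z_n(h;\mathbf x;K-K')+\langle\zeta,K'-K\rangle.$$

Hence Lemma 4.1 shows that, whp, at all nodes,

$$\sup_{K\in\mathcal B_p}|Z_n(h;\mathbf x;K)-\langle\zeta,K\rangle|\le C\delta.\tag{4.3}$$

In view of Lemma 4.2, whp, each element of each $\mathcal F_{n;h}$, $h\in\mathcal H_n$, lies within $C\delta$ of $\mathbb S_\sigma$. If $\sigma=0$, this completes the proof.

### 4.3 Inner Bounds

Let $\sigma>0$, and fix $z\in E$ with $\|z\|_2<\sigma$. Choose $c_0>0$ and a closed cube $\mathbf I'\subset\mathbf I$ on which $v>0$ and $\|z\|_2^2\le(1-2c_0)v$. Take $\mathbf I'$ so small that it has a neighbourhood $\mathbf O$ with $\mathbb P(\mathbf X\in\mathbf O)\le1/2$. For large $n$ and each bandwidth $h$ of a node, select at least $c/h$ nodes $(h,\mathbf x)$ with $\mathbf x\in\mathbf I'$, in such a way that the cubes $\mathbf x+h^{1/d}[-A,A]^d$ are disjoint and contained in $\mathbf O$.

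Replace the sample by a Poisson process whose intensity is $n$ times the law of $(\mathbf X,Y)$, keeping the same centering. Denote by $\zeta^*$ the resulting version of $\zeta$. For fixed $h$, the vectors $\zeta^*$ at the selected nodes are independent. For $g\in E$, set

$$\lambda:=\{2L_h/(nh)\}^{1/2},\qquad\xi:=w(\mathbf x,Y)\,g(h^{-1/d}(\mathbf X-\mathbf x)).$$

Since $\xi$ is bounded and $\lambda\to0$, (4.2) gives

$$\log\mathbb E\exp(2L_h\langle\zeta^*,g\rangle)=n\,\mathbb E(e^{\lambda\xi}-1-\lambda\xi)=L_h\{v(\mathbf x)\|g\|_2^2+o(1)\}.$$

Consider any sequence of selected nodes whose locations converge to a point $\mathbf x_0\in\mathbf I'$. By the Gärtner–Ellis theorem [9, Theorem 2.3.6], $\zeta^*$ obeys, along this sequence, a large deviation principle with speed $2L_h$ and rate function $\|\cdot\|_2^2/(2v(\mathbf x_0))$. As $\mathbf I'$ is compact, it follows that, for large $n$ and all selected nodes,

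$$\mathbb P(\|\zeta^*-z\|_2<\delta)\ge h^{1-c_0}.$$

Given the number of points with $\mathbf X_i\in\mathbf O$, the configuration of these points has the same law in both models. Since $\mathbb P(\mathbf X\in\mathbf O)\le1/2$, Stirling's formula bounds the binomial probabilities for this number by an absolute constant times the Poisson ones (cf. Giné, Mason and Zaitsev [13, Lemma 2.1]). Therefore, for each bandwidth $h$ of a node,

$$\mathbb P\big(\|\zeta_n(h;\mathbf x)-z\|_2\ge\delta\text{ at all selected nodes with bandwidth }h\big)\le C\exp(-c\,h^{-c_0}).$$

The sum of these bounds over $h$ tends to $0$.

Apply this to each $z$ in a finite $\delta$-net of the ball $\{z\in E:\|z\|_2\le\sigma\}$, chosen in the interior of that ball. Let $\Pi$ be the orthogonal projection on $E$. Then, whp, for each bandwidth $h'$ of a node and each $g$ with $\|g\|_2\le\sigma$, some node $(h',\mathbf x')$ has $\|\zeta_n(h';\mathbf x')-\Pi g\|_2\le2\delta$. Moreover, for $K\in\mathcal B_p$,

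$$|\langle g-\Pi g,K\rangle|=|\langle g-\Pi g,K-K'\rangle|\le\sigma\delta.$$

By (4.3), $Z_n(h';\mathbf x';\cdot)$ is thus within $C\delta$ of $\langle g,\cdot\rangle$. By Lemma 4.2, the same holds for $Z_n(h;\mathbf x';\cdot)$, for every $h\in\mathcal H_n$ with $h\le h'\le(1+\eta)h$.

Together with Sect. 4.2, this shows that, whp, $\sup_{h\in\mathcal H_n}\Delta_p(\mathcal F_{n;h},\mathbb S_\sigma)\le C\delta$. Since $\delta$ is arbitrary, Theorem 2.1 is proved. $\square$
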